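# Chaired Negotiation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the negotiation model of Baybusinov, Fenoaltea and Zhang, $m$ players with independent, uniformly random rankings of $N$ alternatives propose from the top of their lists until one alternative has been proposed by all. We ask what is gained if a chair, who hears the proposals but does not know the lists, decides who concedes next. For sincere players and $N\to\infty$, we find to leading order the smallest average duration and the smallest average energy (total rank) over all adaptive chairs. If $m\ll\log N$, taking turns is asymptotically optimal for both. If $m$ is proportional to $\log N$, either can be reduced by a constant factor, but every chair remains a constant factor above the ground state. The main tool is a partition function bound valid for every adaptive rule.

**Highlights**

- The ground state energy is the length of the shortest negotiation that a clairvoyant chair could arrange.
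- Listening reduces the leading term of the duration exactly when $m$ is at least of order $\log N$.
- In that range, it is asymptotically optimal to take turns for a while, select the most supported alternative, and call only on its holdouts.

## 1. Introduction

Large negotiations usually have a chair. She may have no vote and no knowledge of the parties' preferences, but she decides who must make the next concession. We study how much this power is worth.

We use the model of Baybusinov, Fenoaltea and Zhang [1], whose procedure is known in social choice as fallback bargaining [2]. They compute the energy of the agreement reached by taking turns and compare it with the ground state, which a fully informed matchmaker would choose. Their order of speaking is fixed. Yet some order of speaking always leads to the ground state, and no order ends the negotiation sooner. Can a chair find a comparable order just by listening?

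The closest earlier results come from database theory. Taking turns is the first phase of Fagin's algorithm for combining sorted lists. For a fixed number of independent lists its cost is of order $N^{1-1/m}$, and this order is optimal [3]. The instance optimality theorems of [4] likewise hold up to factors that depend on $m$. Adaptive schedules for reading the lists are developed in [5, 6]. To our knowledge, the optimal constant over all adaptive schedules has not been determined, nor has the number of lists at which adaptivity begins to help.

We determine both. With many players the answer lies strictly between taking turns and the ground state. It is an algorithmic threshold, similar in spirit to the one found by Addario-Berry and Maillard for the continuous random energy model [7]. Players are sincere throughout, and we do not study their incentives.

Section 2 defines the model and proves a bound valid for all chairs. Section 3 treats $m\ll\log N$, Section 4 treats larger $m$, and Section 5 concludes.

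## 2. Chaired Negotiation Model

There are $m\ge2$ players and $N\ge3$ alternatives. The energy $\epsilon_{ij}\in\{1,\dots,N\}$ is the rank of alternative $i$ for player $j$. The $m$ lists are independent uniform permutations, and we write $\epsilon_i=(\epsilon_{i1},\dots,\epsilon_{im})$.

At each step the chair calls on a player who has not exhausted his list, and he proposes its next entry. Her choice may be random and may depend on all previous proposals. Whatever her rule, given the history, the unheard parts of the lists are in independent uniform orders.

If player $j$ has made $t_j$ proposals, we call $\mathbf t=(t_1,\dots,t_m)$ the *profile* and $\prod_j\{1,\dots,t_j\}$ its *box*. The negotiation stops when an alternative $f$ has been proposed by everyone. Then $\epsilon_f$ is the only energy vector in the box. The duration and the energy are
$$T=\sum_j t_j,\qquad \mathcal E=\sum_j\epsilon_{fj}.$$
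Let $T^*$ and $\mathcal E^*$ be the minima of the averages $\mathbb ET$ and $\mathbb E\mathcal E$ over all chairs. We set
$$\alpha=\frac{\log N}{m},\qquad \rho=e^{-\alpha}=N^{-1/m},\qquad V=N\prod_j\frac{t_j}{N}.\tag{1}$$
For a fixed profile, $V$ is the mean number of alternatives in the box.

The entries of independent uniform permutations are negatively associated [8]. In particular, $\mathbb E\prod_i v(\epsilon_i)\le\prod_i\mathbb Ev(\epsilon_i)$ whenever $v\ge0$ is nondecreasing in all coordinates, or nonincreasing in all coordinates. Let $u$ be nonincreasing with values in $[0,1]$, and put $Z=\sum_i u(\epsilon_i)$. Taking $v=1-u$ and $v=e^{\pm\delta u/2}$ gives, for $0<\delta\le1$ and $K>0$,
$$P(Z=0)\le e^{-\mathbb EZ},\qquad P\big(|Z-\mathbb EZ|>\delta\,\mathbb EZ+K\big)\le2e^{-\delta K/2}.\tag{2}$$
Hence, for any fixed family of at most $N^{3m}$ such functions, the bounds
$$|Z-\mathbb EZ|\le\delta\,\mathbb EZ+K,\qquad K=20\,\delta^{-1}m\log N,\tag{3}$$
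hold simultaneously with probability at least $1-N^{-6m}$. We then call the lists *regular* for that family. Since there are only $(N+1)^m$ profiles, a family can cover all of them, including those chosen adaptively.

### 2.1 Negotiation Solution

Suppose first that the players take turns, as in [1]. They agree in round $t_f=\min_i\max_j\epsilon_{ij}$. The union bound and (2) give
$$1-N(t/N)^m\le P(t_f>t)\le e^{-N(t/N)^m}.\tag{4}$$
The last step and the agreement are unchanged if a player other than the last speaker reorders the proposals he has made. His energy is therefore uniform on $\{1,\dots,t_j\}$. Thus $\mathbb ET=m\,\mathbb Et_f+O(m)$ and $\mathbb E\mathcal E=\frac{m+1}2\mathbb Et_f+O(m)$. Summing (4), as $N\to\infty$,
$$\frac{\mathbb ET}{mN\rho}\le\Gamma\Big(1+\frac1m\Big)+o(1),\qquad \frac{\mathbb E\mathcal E}{mN\rho}\le\frac12\Gamma\Big(2+\frac1m\Big)+o(1).\tag{5}$$
The second constant is that of Eq. (18) in [1]. When $m\to\infty$, the left side of (4) shows that both bounds are equalities.

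### 2.2 Ground State Solution

The ground state energy is $\epsilon_0=\min_i\sum_j\epsilon_{ij}$. Since $t_j\ge\epsilon_{fj}$, every chair has
$$T\ge\mathcal E\ge\epsilon_0.\tag{6}$$
A chair who knew the lists would obtain equality by calling on each player until he proposed the minimizing alternative.

Suppose that $N\to\infty$ and $\alpha$ converges to a limit in $(0,\infty)$, also denoted by $\alpha$. Cramér's theorem [9], the union bound and (2) give the usual Random Energy Model value [10]:
$$\frac{\mathbb E\epsilon_0}{mN}\to\eta_0(\alpha)=\max_{\beta>0}\frac{-\alpha-\log\Phi_0(\beta)}{\beta}>0,\qquad \Phi_0(\beta)=\int_0^1e^{-\beta x}dx.\tag{7}$$

### 2.3 Partition Function

We now find the analogue of $\Phi_0$ for a chair who must listen. To treat duration and energy together, consider a final cost $G=\sum_jg(\epsilon_{fj},t_j)$ with
$$g(x,t)=g_0(x,t)+\mu\log(t/N),\qquad 1\le x\le t\le N.\tag{8}$$
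Here $0\le\mu\le1$, and $g_0$ takes values in $[0,B]$ and is nondecreasing in both arguments.

For $0\le t<N$, let $\bar g(t)$ be the mean of $g(x,x)$ over $t<x\le N$. This is the average cost of making a holdout continue until he proposes a given alternative. Define
$$h(x,t)=\begin{cases}g(x,t),&x\le t,\\ \bar g(t),&x>t,\end{cases}\qquad \Phi=\max_{0\le t\le N}\frac1N\sum_{x=1}^Ne^{-h(x,t)}.\tag{9}$$
Thus unheard energies are averaged before they are exponentiated.

**Partition function bound.** *There is an absolute constant $C$ such that, for every chair and every $0<\lambda\le1/4$,*
$$\mathbb EG\ge-\log N-m\log\Phi-16\lambda m(B+\mu)^2-\frac C\lambda\big(B+\log(m\log N)\big).\tag{10}$$

To prove it, give each alternative the forecast $H_i=\sum_jh(\epsilon_{ij},t_j)$, which is known from the history. Put $H_*=-\log N-m\log\Phi$. We show that few forecasts ever fall below $H_*$, and that these few are unlikely to overestimate the final cost by much.

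*Counting low forecasts.* At a fixed profile, $\mathbb E\sum_ie^{-H_i}\le e^{-H_*}$. The mean number of alternatives with $H_i\le H_*+d$ is therefore at most $e^d$. Since $h$ is nondecreasing in $x$, we may apply (3), with $\delta=1$, to all profiles and $d=1,\dots,\lceil\log N\rceil$. For regular lists, at every profile,
$$\#\{i:H_i\le H_*+d\}\le2e^d+K\le Ke^d,\qquad d=1,2,\dots,\tag{11}$$
the larger values of $d$ being trivial.

*Counting entries.* Initially every forecast equals $m\bar g(0)$, which exceeds $H_*$ because $\Phi\ge e^{-\bar g(0)}$. When a player makes his proposal number $t+1$, the forecast of the proposed alternative decreases by
$$\Delta=\bar g(t)-g(t+1,t+1)\le B+\log\frac N{t+1}.$$
No other forecast decreases. Call the step an *entry* if the proposed alternative's forecast passes from above $H_*$ to a value $H'\le H_*$. We count only entries from profiles at which (11) holds, a condition determined by the history.

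Each available alternative is proposed with probability $1/(N-t)$. Group them by $d=\lceil H_i-H_*\rceil$. The conditional mean of $e^{\lambda(H_*-H')}\mathbf 1_{\rm entry}$ is at most
$$\frac1{N-t}\sum_{1\le d\le\Delta+1}Ke^de^{\lambda(\Delta+1-d)}\le\frac{6Ke^\Delta}{N-t}\le\frac{6Ke^BN}{(t+1)(N-t)}.$$
Each player passes each value of $t$ at most once. Hence
$$\mathbb E\sum_{\rm entries}e^{\lambda(H_*-H')}\le12Kme^B(1+\log N).\tag{12}$$

*After an entry.* If alternative $i$ enters and the new profile is $\mathbf t$, set
$$Y=\sum_{j:\,\epsilon_{ij}\le t_j}g(\epsilon_{ij},t_j)+\sum_{j:\,\epsilon_{ij}>t_j}g(\epsilon_{ij},\epsilon_{ij}).$$
If $i$ eventually becomes the agreement, monotonicity gives $G\ge Y$, whatever the chair does in between. Given the history, $H'-Y$ is a sum of independent centred variables $\bar g(t_j)-g(x,x)$, with $x$ uniform on $\{t_j+1,\dots,N\}$.

Consider one of these variables. By Hoeffding's lemma [11], its $g_0$ part has moment generating function at most $e^{\theta^2B^2/8}$. The variable $z=\log(N/x)\ge0$ satisfies $P(z>s)\le e^{-s}$, so $\mathbb E[z^2e^{z/2}]\le16$. Taylor's formula then gives $\mathbb Ee^{\theta(z-\mathbb Ez)}\le e^{8\theta^2}$ for $0\le\theta\le1/2$. Combining the two parts by Cauchy–Schwarz and multiplying over the players,
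$$\mathbb E\big[e^{\lambda(H'-Y)}\mid\text{history}\big]\le e^{16m\lambda^2(B+\mu)^2}.\tag{13}$$

At the end $H_f=G$. So if the lists are regular and $G<H_*$, then $f$ has made a counted entry. Consequently
$$\exp\big(\lambda(H_*-G)_+\mathbf 1_{\rm regular}\big)\le1+\sum_{\rm entries}e^{\lambda(H_*-Y)}.$$
Take averages and use (12), (13) and Jensen's inequality. Irregular lists contribute at most $m(B+\log N)N^{-6m}$ to $\mathbb E(H_*-G)_+$. This proves (10).

We will use the logarithm in (8) to express that the final box contains only one alternative. Apply (3), with $\delta=1/2$, to the indicators of all boxes. The final profile of regular lists then has $V\le2K+2$. Since always $V\le N$, every chair satisfies
$$\mathbb E\sum_j\log\frac{t_j}N\le-\log N+C\log(m\log N).\tag{14}$$

## 3. Chaired negotiation for few players

**Result 1.** *If $m\ge2$ and $m=o(\log N)$, then*
$$T^*\sim\Gamma\Big(1+\frac1m\Big)\,mN^{1-1/m},\qquad \mathcal E^*\sim\frac12\Gamma\Big(2+\frac1m\Big)\,mN^{1-1/m}.\tag{15}$$
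*Taking turns attains both asymptotically.*

By (5), only the lower bounds remain. Here $\alpha\to\infty$. Passing to subsequences, we may treat $\alpha\ge5\log m$ and $\alpha<5\log m$ separately.

### 3.1 The case $\alpha\ge5\log m$

This case includes fixed $m$. Fix $0<\delta<1/2$ and $M>1$, and put $b=\lfloor MmN\rho\rfloor/N$. Then $b\to0$ and $Kmb=O(m^4\alpha\rho)\to0$.

For nonincreasing $u$ with values in $[0,1]$, let $F_u=N^{1-m}\sum_{x\in\rm box}u(x)$. Suppose player $j$ is about to speak. Let $Z_u$ be the sum of $u(\epsilon_i)$ over the alternatives proposed by all other players, with the $j$-th coordinate replaced by $t_j+1$. Given the history, the mean of $u(\epsilon_f)\mathbf 1_{\text{this step is the last}}$ is $Z_u/(N-t_j)$.

For fixed $(\mathbf t,j)$ we have $\mathbb EZ_u=N\Delta F_u$, where $\Delta F_u$ is the increment of $F_u$ in this step. For regular lists, therefore,
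$$|Z_u/N-\Delta F_u|\le\delta\,\Delta F_u+K/N\tag{16}$$
at every step. We use three functions:

- $u=1$, for which $F_1=V$;
- the indicator $\chi$ of $\{1,\dots,bN\}^m$, for which we write $F_\chi=\widetilde V$;
- $w(x)=\big(1-\sum_jx_j/(bN)\big)_+$.

Let $p_n=Z_1/(N-t_j)$ be the conditional probability that step $n$ is the last. The negotiation can be coupled with an exponential variable $\xi$ of mean one so that
$$\sum_{n<T}-\log(1-p_n)\le\xi\le\sum_{n\le T}-\log(1-p_n).\tag{17}$$
Indeed, stop when the running sum reaches $\xi$, and draw each proposal from its conditional law given whether the step is the last. By lack of memory, this produces the correct process.

*Duration.* Suppose the lists are regular and $T\le bN$. Every increment of $V$ is then at most $b$, so (16) gives $p_n=o(1)$ uniformly. By (16) and (17), $\xi\le(1+2\delta)V+\delta$ for large $N$. The arithmetic–geometric mean inequality gives $V\le(T/(mN\rho))^m$. For all regular lists we obtain
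$$\frac T{mN\rho}\ge\min\left\{M,\left(\frac{(\xi-\delta)_+}{1+2\delta}\right)^{1/m}\right\}.$$
As $\delta\to0$ and $M\to\infty$, the mean of the right side tends to $\Gamma(1+1/m)$, uniformly in $m$.

*Energy.* Only steps with $t_j<bN$ matter for $\chi$ and $w$, and there are at most $mbN$ of them. We have $p_n\ge Z_\chi/N$, and the last step increases $\widetilde V$ by at most $b$. For large $N$, (16) and (17) thus give
$$\widetilde V\le(1+2\delta)\xi+\delta\quad\text{for regular lists},\qquad \mathbb Ew(\epsilon_f)\le(1+2\delta)\,\mathbb E[F_w\mathbf 1_{\rm regular}]+\delta,\tag{18}$$
where $\widetilde V$ and $F_w$ are taken at the final profile.

Let $S=\sum_j\min(t_j,bN)$, so that $S\ge mN\rho\,\widetilde V^{1/m}$. On the box truncated at $bN$,
$$1-w(x)\ge\frac{\sum_jx_j}{S}\min\Big(1,\frac S{bN}\Big),$$
and the mean of $\sum_jx_j$ is at least $S/2$. It follows that
$$F_w\le W(\widetilde V),\qquad W(v)=v\Big(1-\tfrac12\min\big(1,v^{1/m}/M\big)\Big).$$
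The function $W$ is increasing and 1-Lipschitz, so (18) gives $\mathbb Ew(\epsilon_f)\le\mathbb EW(\xi)+O(\delta)$. Since $\mathcal E\ge bN(1-w(\epsilon_f))$,
$$\frac{\mathbb E\mathcal E}{mN\rho}\ge\frac12\,\mathbb E\big[\xi\min(M,\xi^{1/m})\big]-O(M\delta)-o(1).$$
Letting $\delta\to0$ and then $M\to\infty$ gives $\frac12\Gamma(2+1/m)$, again uniformly in $m$.

### 3.2 The case $\alpha<5\log m$

Now $m\to\infty$, so both Gamma factors tend to one. We apply (10) with $B=2\alpha$ and $\lambda=m^{-1/2}$. The error terms in (10) and (14) are $o(m)$. Write $a=t/N$.

*Duration.* Take $g=\min(t/(N\rho),2\alpha)$. The terms $x\le t$ contribute at most $ae^{-a/\rho}+\rho^2\le\rho/e+\rho^2$ to (9). The other terms contribute at most $\rho^{3/2}$, because $\bar g(t)\ge\bar g(0)\ge2\alpha(1-2\alpha\rho)\ge3\alpha/2$ for large $N$. Thus $\Phi\le(1+o(1))\rho/e$, and
$$\frac{\mathbb ET}{N\rho}\ge\mathbb EG\ge m-o(m).$$

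*Energy.* Fix $0<\zeta<1$ and take
$$g=\min\big(2\zeta x/(N\rho),\,2\alpha\big)+(1-\zeta)\log(t/N).$$
As before, the terms $x>t$ contribute $O(\rho^{3/2})$. Since $(1-e^{-s})/s\le1/(1+s/2)$, the terms $x\le t$ contribute at most
$$\frac{a^\zeta}{1+\zeta a/\rho}+\rho^2\le\rho^\zeta(1-\zeta)^{1-\zeta}+\rho^2.$$
Combining (10) and (14),
$$\frac{\mathbb E\mathcal E}{mN\rho}\ge-\frac{(1-\zeta)\log(1-\zeta)}{2\zeta}-o(1).$$
The constant tends to $1/2$ as $\zeta\to0$. This completes the proof of Result 1.

For fixed $m$, we can compare (15) with the ground state in Eq. (21) of [1]. Not knowing the lists costs a factor $m/(m!)^{1/m}$ in duration and $(m+1)/(2(m!)^{1/m})$ in energy. As $m$ grows, these factors tend to $e$ and $e/2$.

## 4. Chaired negotiation for many players

When $m\to\infty$, no order of speaking fixed in advance improves the leading term of the duration, since such an order has $P(T\le s)\le(s/(mN\rho))^m$. For bounded $\alpha$, a chair who listens does better.

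### 4.1 Shortest Negotiation

Consider the following *holdout rule*. The players take turns for $\lceil aN\rceil$ rounds. The chair selects an alternative proposed by the largest number of players. She then calls on each remaining player until he proposes it. An earlier agreement, if one occurs, ends the process.

Write $D(q\|a)=q\log\frac qa+(1-q)\log\frac{1-q}{1-a}$, and define
$$\tau(\alpha)=\min\Big\{qa+(1-q)\frac{1+a}2\;:\;a,q\in[0,1],\ D(q\|a)\le\alpha\Big\}.\tag{19}$$
Here $q$ represents the fraction of players who already support the selected alternative. We shall see that the minimizer is unique, and is given in terms of a parameter $y>0$ by
$$s=1-(1+y)e^{-y},\qquad a=\frac s{s+2y},\qquad q=\frac s{s+2ye^{-y}},\qquad \alpha=D(q\|a).\tag{20}$$

**Result 2.** *For every fixed $A$, uniformly over $\alpha\le A$,*
$$\frac{T^*}{mN}=\tau(\alpha)+O\left(\sqrt{\frac{\log m}m}+\frac1N\right).\tag{21}$$
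*The holdout rule, with $a$ as in (20), attains this estimate. Moreover, $\tau(\alpha)<e^{-\alpha}$.*

*The minimizer.* Given $y$, put $\beta=s+2y$ and
$$\varphi(z)=ze^{-\beta z}+(1-z)e^{-\beta(1+z)/2},\qquad 0\le z\le1.$$
With $v=\beta(1-z)/2$, we have $e^{\beta z}\varphi'(z)=1-\beta z-(1+v)e^{-v}$. This is strictly decreasing in $z$. It vanishes at $z=a$, where $v=y$, so $a$ is the unique maximizer of $\varphi$. For all $a',q'$, the Gibbs inequality gives
$$\beta\Big(q'a'+(1-q')\frac{1+a'}2\Big)+D(q'\|a')\ge-\log\varphi(a')\ge-\log\varphi(a).$$
Equality holds throughout exactly at the pair $(a,q)$ in (20). This pair is therefore the unique minimizer in (19), and
$$\beta\tau(\alpha)=-\alpha-\log\varphi(a).\tag{22}$$

The value of $\alpha$ in (20) is continuous in $y$, with limits $0$ and $\infty$ at the two ends. The minimizer determines $y$ through $q/(1-q)=e^ya/(1-a)$. Thus each $\alpha>0$ has exactly one parameter $y$, and $\tau$ is continuous. The pair $(e^{-\alpha},1)$ is feasible but is not the minimizer, so $\tau(\alpha)<e^{-\alpha}$.

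As $y\to0$, we have $\beta\sim2y$, $a\sim y/4$, $q-a\sim y^2/4$ and $\alpha\sim y^3/8$. Since $\tau=\frac12(1+a-q+aq)$,
$$\frac12-\tau(\alpha)\sim\frac38\,\alpha^{2/3}\qquad(\alpha\to0).\tag{23}$$

*Lower bound.* Take $g=\beta t/N$, so that $G=\beta T/N$, $B=\beta$ and $\Phi\le\varphi(a)$. For $1/m\le\alpha\le A$, the parameter $\beta$ is bounded above and is at least a constant times $m^{-1/3}$. We may therefore choose $\lambda=c\beta^{-1}\sqrt{(\log m)/m}\le1/4$, with $c>0$ depending only on $A$. By (10) and (22),
$$\mathbb ET/N\ge m\tau(\alpha)-O\big(\sqrt{m\log m}\big).$$

*Upper bound.* Let $t=\lceil aN\rceil$, and let $k^*$ be the largest number of players who rank a common alternative among their first $t$. Put $k=\lfloor qm-2\sqrt{m\log(m+1)}\rfloor$.

If $k\le am$, then $k^*\ge k$ by averaging over alternatives. Otherwise, since $\partial_q^2D\ge4$,
$$m\big(\alpha-D(k/m\|a)\big)\ge2m(q-k/m)^2\ge8\log(m+1).$$
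We use the standard bound $P(\mathrm{Bin}(m,a)=k)\ge e^{-mD(k/m\|a)}/(m+1)$. It shows that the mean number of alternatives with at least $k$ supporters is at least $(m+1)^7$. By (2), in either case, $\mathbb Ek^*\ge qm-O(\sqrt{m\log m})$.

Each holdout needs $(N+1-t)/2$ further proposals on average to reach the selected alternative. Hence
$$\mathbb ET\le mt+(m-\mathbb Ek^*)\frac{N+1-t}2,$$
which proves (21).

Table 1 gives the limiting durations for $y=1,2,4$. In the middle row, the chair hears about 13% of each list and selects an alternative backed by about 52% of the players. This nearly halves the negotiation.

| $\alpha$ | $a$ | $q$ | Taking turns, $e^{-\alpha}$ | Best chair, $\tau$ | Ground state, $\eta_0$ |
|---|---|---|---|---|---|
| 0.081 | 0.117 | 0.264 | 0.922 | 0.442 | 0.384 |
| 0.444 | 0.129 | 0.523 | 0.641 | 0.337 | 0.240 |
| 1.578 | 0.102 | 0.861 | 0.206 | 0.164 | 0.076 |

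*Table 1: Limiting average duration, in units of $mN$.*

If $N\to\infty$ and $\alpha\to0$, Hoeffding's inequality and the union bound give $\mathbb E\epsilon_0\ge(1/2-o(1))mN$. By (6) and (21), $T^*\sim\mathcal E^*\sim mN/2$, whereas taking turns lasts twice as long.

If in addition $\log N\ge m^{1/4+\gamma}$ for a fixed $\gamma>0$, then (21) and (23) also identify the correction:
$$\frac{mN}2-T^*\sim\frac38\,N\,m^{1/3}(\log N)^{2/3}.\tag{24}$$
For comparison, (7) gives $\frac12-\eta_0(\alpha)\sim\sqrt{\alpha/6}$. Having to listen changes the exponent of $\alpha$ from $1/2$ to $2/3$.

### 4.2 Lowest Energy

A chair who cares only about energy would like to hear the lists in full. She cannot, because the first common proposal ends the negotiation. The parameter $\mu$ is the Lagrange multiplier for this constraint.

For $0<a<1$, define two nondecreasing functions on $[0,1]$:
$$\hat x_a(x)=\begin{cases}x,&x\le a,\\ \frac{1+a}2,&x>a,\end{cases}\qquad \hat l_a(x)=\begin{cases}\log a,&x\le a,\\ \frac1{1-a}\int_a^1\log z\,dz,&x>a.\end{cases}$$
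Set
$$\Psi(\beta,\mu)=\sup_{0<a<1}\int_0^1e^{-\beta\hat x_a-\mu\hat l_a}\,dx,\qquad \eta(\alpha)=\sup_{\substack{\beta>0\\0\le\mu\le1}}\frac{-(1-\mu)\alpha-\log\Psi(\beta,\mu)}\beta.\tag{25}$$

**Result 3.** *If $N\to\infty$ and $(\log N)/m\to\alpha\in(0,\infty)$, then*
$$\frac{\mathcal E^*}{mN}\to\eta(\alpha),\qquad\text{and}\qquad \eta_0(\alpha)<\eta(\alpha)<\frac{e^{-\alpha}}2.\tag{26}$$

The outer quantities are the energies of the ground state and of taking turns.

*Lower bound.* Take $g=\beta x/N+\mu\log(t/N)$. Comparing monotone sums with integrals gives $\Phi\le\Psi(\beta,\mu)$, the cases $t=0,N$ following by limits in $a$. Equations (10), with $\lambda=m^{-1/2}$, and (14) yield
$$\beta\,\mathbb E\mathcal E/N\ge-(1-\mu)\log N-m\log\Psi(\beta,\mu)-o(m).$$
Optimizing over $\beta$ and $\mu$ proves $\liminf\mathcal E^*/(mN)\ge\eta(\alpha)$.

*The gap above the ground state.* Fix $\beta$ attaining the maximum in (7). For $a\ge e^{-\alpha/2}$ we have $\hat l_a\ge-\alpha/2$. By Jensen's inequality, the integral in (25) is then at most $e^{\mu\alpha/2}\Phi_0(\beta)$.

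For $a<e^{-\alpha/2}$ and $\mu=0$, strict convexity bounds the integral by $\Phi_0(\beta)-c$, with $c>0$ independent of $a$. Introducing $\mu$ adds at most $\int_0^1(x^{-\mu}-1)dx=\mu/(1-\mu)$. For small $\mu>0$, therefore, $\Psi\le e^{\mu\alpha/2}\Phi_0$, and
$$\eta(\alpha)\ge\eta_0(\alpha)+\frac{\mu\alpha}{2\beta}>\eta_0(\alpha).$$

*A second expression for $\eta$.* Take $a\in(0,1)$ and a probability density $\nu$ on $[0,1]$ that is bounded away from zero and infinity. Associate with them the point
$$(X,L,I)=\Big(\int\hat x_a\,\nu,\ \int\hat l_a\,\nu,\ \int\nu\log\nu\Big).$$
Let $\mathcal C$ be the convex hull of these points. The Gibbs variational principle gives
$$\inf_{\mathcal C}\,(\beta X+\mu L+I)=-\log\Psi(\beta,\mu).\tag{27}$$
Call a point of $\mathcal C$ *feasible* if $I<\alpha<-L$, and let $\tilde\eta$ be the infimum of $X$ over feasible points. By (27), $\tilde\eta\ge\eta(\alpha)>0$.

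To construct a feasible point, take a small $r>0$, put $a=e^{-\alpha/(1-r)}$, and let
$$\nu(x)=\frac{1-r}a\Big(1+\sqrt r\,\Big(1-\frac{2x}a\Big)\Big)\quad(x\le a),\qquad \nu(x)=\frac r{1-a}\quad(x>a).$$
Then
$$L<-\alpha,\qquad I=\alpha+r\log r+O(r),\qquad X=e^{-\alpha}\Big(\frac12-\frac{\sqrt r}6\Big)+O(r).$$
For small $r$ this point is feasible, and it shows that $\tilde\eta<e^{-\alpha}/2$.

The set $\mathcal C$ is disjoint from the open convex set $\{X<\tilde\eta,\ L<-\alpha,\ I<\alpha\}$. By separation, there are $\beta,\mu,\theta\ge0$, not all zero, such that
$$\beta X+\mu L+\theta I\ge\beta\tilde\eta-\mu\alpha+\theta\alpha\quad\text{on }\mathcal C.$$
The feasible point forces $\beta>0$. Also $\theta>0$, because concentrating $\nu$ on $[0,a]$ with $a\to0$ gives $X\to0$ and $L\to-\infty$.

Normalize $\theta=1$. By (27), $-\log\Psi(\beta,\mu)\ge\beta\tilde\eta+(1-\mu)\alpha$. This forces $\mu\le1$, since $\Psi=\infty$ otherwise. Hence $\eta(\alpha)=\tilde\eta<e^{-\alpha}/2$.

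*Upper bound.* It remains to attain any feasible point $(X,L,I)$. It is a convex combination of points given by finitely many pairs $(a,\nu)$. Assign these pairs to the players in asymptotically the same proportions, writing $(a_j,\nu_j)$ for that of player $j$. Fix $\delta>0$ with $I+\delta<\alpha<-L-2\delta$.

Generate each list by sorting independent uniform scores $U_{ij}\in[0,1]$. The sorted scores are independent of the lists, so the chair can draw them herself. We may thus let her first hear exactly the proposals with $U_{ij}\le a_j$. This reveals $\hat x_{a_j}(U_{ij})$ and $\hat l_{a_j}(U_{ij})$ for all $i$ and $j$. Call $i$ *promising* if
$$\sum_j\hat x_{a_j}(U_{ij})\le m(X+\delta),\qquad \sum_j\hat l_{a_j}(U_{ij})\le m(L+\delta).$$
The chair selects the promising alternative $i^*$ with the smallest label and calls on its holdouts until they propose it. If there is none, she continues arbitrarily.

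Under the product law $\prod_j\nu_j$, with probability tending to one, an alternative is promising and its density is at most $e^{m(I+\delta)}$. Under the uniform law, it is therefore promising with probability at least $\frac12e^{-m(I+\delta)}\gg1/N$. So $i^*$ exists with probability tending to one.

Its unheard scores are independent and uniform on the intervals $(a_j,1]$. By Hoeffding's inequality, with probability tending to one,
$$\sum_jU_{i^*j}\le m(X+2\delta),\qquad \prod_j\max(a_j,U_{i^*j})\le e^{m(L+2\delta)}=o(1/N).\tag{28}$$

Another alternative can interrupt either phase only if its scores lie in $\prod_j[0,\max(a_j,U_{i^*j})]$. Given $i^*$ and its scores, any other score vector is either uniform, or uniform conditioned on not being promising. Being promising and lying in this box are both decreasing events. By Harris's inequality [11], the conditioning can only lower the probability of lying in the box. Thus (28) and the union bound show that $f=i^*$ with probability tending to one.

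Finally, the Dvoretzky–Kiefer–Wolfowitz inequality [12] gives $\epsilon_{ij}/N\le U_{ij}+\delta$ for all $i,j$, except with probability at most $2me^{-2N\delta^2}$. Since $\mathcal E\le mN$, we obtain $\mathbb E\mathcal E/(mN)\le X+3\delta+o(1)$. Letting $\delta\to0$ and $X\downarrow\eta(\alpha)$ proves Result 3.

## 5. Conclusion

For sincere players with independent uniform lists, the value of a chair depends on how $m$ compares with $\log N$. When $m\ll\log N$, no adaptive order improves on taking turns at leading order. When the two are comparable, a chair can shorten the negotiation or improve its outcome by a constant factor, with optimal values (19) and (25). In that range the ground state remains out of reach, even if time costs nothing. When $m\gg\log N$, the best chair halves the duration.

The results on duration also give the optimal average cost of finding an item common to $m$ independent random lists by reading them from the top. We have not determined the correction (24) when $\log N$ is of order $m^{1/4}$ or smaller, nor the effect of players who adapt their proposals to the chair's rule.
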